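# Near Two-Cyclicity of Multilevel Sparsified Nested Dissection for Scalar Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order sparsification has been observed to halve the number of Conjugate Gradient iterations in Sparsified Nested Dissection. The existing explanation covers two levels. We give a multilevel one for five- and seven-point diffusion matrices with rough coefficients, on dyadic partitions whose corners are not sparsified. If a sum $\sigma$ of the level tolerances, weighted by level and coefficient contrast, is small, then the first-order eigenvalues determine the second-order eigenvalues to relative accuracy $\mathcal O(\sigma)$. The estimate is uniform in the number of levels, and it holds even when the preconditioned condition numbers are of the order of $\kappa(A)$. Whenever the first-order condition number is at least 2, the standard bound on the iteration count is therefore divided by $2+\mathcal O(\sigma)$. The spectral conclusions can fail on large grids if the tolerance is kept fixed and the truncations are arbitrary. For general SPD matrices, the second-order scheme can have a much larger condition number than the first-order scheme, at any tolerance.

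## 1. Introduction

Sparsified Nested Dissection (spaND) [4] computes a preconditioner for a sparse symmetric positive definite (SPD) system
$$Ax=b,\qquad A\in\mathbb R^{n\times n}.$$
It alternates exact elimination with sparsification. In a sparsification step, a change of basis exposes variables whose coupling $E$ to all the others is small. One then makes one of two approximations:
$$
\begin{pmatrix}I&E\\E^\top&\widehat A\end{pmatrix}\approx\begin{pmatrix}I&\\&\widehat A\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}I&E\\E^\top&\widehat A\end{pmatrix}\approx
\begin{pmatrix}I&\\E^\top&I\end{pmatrix}\begin{pmatrix}I&\\&\widehat A\end{pmatrix}\begin{pmatrix}I&E\\&I\end{pmatrix}.
\tag{1.1}
$$
The former is the *first-order scheme*. The latter is the *full second-order scheme* of Klockiewicz, Cambier, Humble, Tchelepi, and Darve [8]. Both continue with the same matrix $\widehat A$.

Let $M_1,M_2\approx A$ be the resulting preconditioners. Denote the eigenvalues of $M_1^{-1}A$ by $\lambda_1\le\dots\le\lambda_n$, those of $M_2^{-1}A$ by $\mu_1\le\dots\le\mu_n$, and the condition numbers by $\kappa_1=\lambda_n/\lambda_1$ and $\kappa_2=\mu_n/\mu_1$. If $\widehat A$ is inverted exactly, the analysis of [8] gives
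$$
\kappa_2=\frac{(\kappa_1+1)^2}{4\kappa_1},\qquad\text{that is,}\qquad R(\kappa_2)=R(\kappa_1)^2,\quad R(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\tag{1.2}
$$
The Conjugate Gradient (CG) error bound $2R(\kappa)^k$ thus reaches any target in half as many steps.

The experiments in [8] show almost the same factor with many levels, and it persists as the preconditioners deteriorate. For the Poisson equation at tolerance $0.01$, refining the grid takes the iteration counts from 9 and 5 to 34 and 17. An expansion around the exact factorization cannot explain this, because the global error is no longer small. We ask why a two-level identity should survive in this regime.

Our answer is that the factorization has a second small quantity. In a suitable basis, $M_1^{-1}A$ is $I+U+U^\top$ with $U$ strictly block upper triangular. With two levels, $U^2=0$. With many levels, and under the assumptions of Section 3, $U^2$ stays small even when $U$ does not.

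### 1.1. Context

A matrix $I+U+U^\top$ with $U^2=0$ is two-cyclic in a suitable orthonormal basis. For such matrices, the factor of two between Jacobi and Gauss–Seidel goes back to Young [15], and a related saving in CG to Reid [11]. Bjørstad and Mandel [2] gave the corresponding spectral relation for two subspaces. For many subspaces, Griebel and Oswald [7] bounded the multiplicative method in terms of the additive one. Their bound loses a logarithmic factor, and such a loss occurs in general [10].

For hierarchical factorizations, Xia [13] proved multilevel condition number bounds for a dense second-order method. Feliu-Fabà, Ho, and Ying [6] gave a heuristic error analysis of a method close to first-order spaND. Yang, Pouransari, and Darve [14] improved conditioning by making the compression preserve selected vectors.

### 1.2. Contributions

1. For any SPD matrix, we show that if $\|U^2\|_2$ is small, the two-level relation between $\lambda_i$ and $\mu_i$ holds with *relative* error at most $8\|U^2\|_2$, however small $\lambda_i$ is (Theorem 2.2).
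2. For scalar diffusion on dyadically partitioned 2D and 3D grids, with corners not sparsified, we prove $\|U^2\|_2\le C\sigma$ whenever the weighted tolerance sum $\sigma$ of (3.1) is small (Theorem 3.1). This is the main result. It needs no smoothness of the coefficients and no assumption on ranks or on how the truncations are chosen.
3. We show that the theorem covers runs with $\kappa_1$ of the order of $\kappa(A)$ (Proposition 4.2).
4. We show that a small fixed tolerance alone is not enough, either for the Poisson matrix with arbitrary truncations or for general SPD matrices (Propositions 4.3 and 4.4).

Section 2 contains the algebraic results, Section 3 the main theorem, and Section 4 the examples. Conclusions follow in Section 5.

## 2. First- and second-order schemes on many levels

Write $a(u,v)=u^\top Av$ and $\|u\|^2=a(u,u)$. Orthogonality of such vectors refers to $a$. We use $|y|$ for the Euclidean norm of a coordinate vector and $\|\cdot\|_2$ for the spectral norm. The letters $C,c$ denote positive absolute constants unless stated otherwise.

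### 2.1. The subspaces defined by a run

At any moment, the trailing matrix is the Gram matrix of a basis of an *active space* $V$. The clusters of variables split this space as $V=\bigoplus_qX_q$, and we write $v=\sum_q v_q$ accordingly. Merging clusters adds their spaces. Scaling a cluster chooses an orthonormal basis of its space.

The remaining operations are numbered $j=1,\dots,m$. Step $j$ removes a subspace $F_j$, so that
$$V_{j-1}=F_j\oplus V_j,\qquad V_0=\mathbb R^n,\qquad V_m=\{0\}.$$
Let $P_j$ be the orthogonal projection onto $F_j$. Let $\Pi_j$ be the projection onto $V_j$ along $F_1\oplus\dots\oplus F_j$. There are two kinds of steps.

* *Eliminating* a cluster $s$ takes $F_j=X_s$ and replaces every other $X_q$ by $(I-P_j)X_q$. Hence $F_j\perp V_j$.
* *Sparsifying* a cluster $p$ takes $F_j\subset X_p$ and replaces $X_p$ by the orthogonal complement of $F_j$ in $X_p$.

As in [4, 8], all clusters are scaled before sparsification. A step has *tolerance* $\varepsilon$ if $\|E\|_2\le\varepsilon$ in (1.1), or equivalently
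$$
\|P_jv\|^2\le\varepsilon^2\sum_{q\ne p}\|v_q\|^2\qquad\text{for all }v\in V_j.
\tag{2.1}
$$
A truncated SVD with threshold $\varepsilon$ has this property. For pivoted QR, $\varepsilon$ must bound the norm of the block actually discarded.

Choose an orthonormal basis of each $F_j$, and identify a tuple $y=(y_j)$, $y_j\in F_j$, with its coordinates. Then $|y|^2=\sum_j\|y_j\|^2$. Define
$$(Uy)_j=P_j\sum_{i>j}y_i,\qquad B=I+U+U^\top,\qquad M=(I+U)^\top(I+U).$$

**Proposition 2.1.** *If $u=\sum_jy_j$, then*
$$u^\top Au=y^\top By,\qquad u^\top M_1u=|y|^2,\qquad u^\top M_2u=y^\top My.$$

*Proof.* Put $v_j=\sum_{i>j}y_i$. We have $\|v_{j-1}\|^2=\|y_j\|^2+2a(y_j,P_jv_j)+\|v_j\|^2$. The two approximations in (1.1) replace this by
$$\|y_j\|^2+\|v_j\|^2\qquad\text{and}\qquad\|y_j+P_jv_j\|^2+\|v_j\|^2,$$
respectively. Both expressions are exact in an elimination step. The algorithm then treats $\|v_j\|^2$ recursively. ∎

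The two schemes are therefore block Jacobi and symmetric block Gauss–Seidel in the same basis, as in the hierarchical basis method [1]. Since $M-B=U^\top U$ is positive semidefinite and singular, $\mu_n=1$.

### 2.2. The spectra when $U^2$ is small

Put $t_+=\max(t,0)$ and $\varphi(\lambda)=1-(1-\lambda)_+^2$. Thus $\varphi(\lambda)=\lambda(2-\lambda)$ for $\lambda\le1$, and $\varphi(\lambda)=1$ otherwise. The following result is proved in Appendix A.

**Theorem 2.2.** *Consider any run on an SPD matrix, and let $\eta=\|U^2\|_2$.*

*(a) For every $i$,*
$$\big|(1-\lambda_i)_+^2-(\lambda_{n+1-i}-1)_+^2\big|\le8\eta.$$
*Moreover, $\lambda_n\le2+4\eta$ and $\|U\|_2^2\le1+10\eta$.*

*(b) If $\eta\le1/24$, then for every $i$,*
$$|\mu_i-\varphi(\lambda_i)|\le8\eta\,\varphi(\lambda_i).$$

The relative error in (b) is essential, because in our application $\lambda_1$ can be far smaller than $\eta$.

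### 2.3. The iteration bound is nearly halved

**Corollary 2.3.** *If $\eta$ is below an absolute constant, then*
$$\kappa_2=(1+\mathcal O(\eta))\frac{(\kappa_1+1)^2}{4\kappa_1}.$$
*If also $\kappa_1\ge2$, then $\log R(\kappa_2)/\log R(\kappa_1)=2+\mathcal O(\eta)$. The implied constants are absolute.*

*Proof.* Since $\operatorname{tr}B=n$, we can write $\lambda_1=1-s$ and $\lambda_n=1+t$ with $s,t\ge0$. Let $\kappa_*=(\kappa_1+1)^2/(4\kappa_1)$. Then
$$\kappa_*\varphi(\lambda_1)=1+\frac{4s(t-s)+(1+s)(t-s)^2}{4(1+t)}.$$
Both $s|t-s|$ and $(t-s)^2$ are at most $|t^2-s^2|\le8\eta$. The first claim follows from Theorem 2.2(b) and $\kappa_2=1/\mu_1$.

For the second claim, we have $R(\kappa_*)=R(\kappa_1)^2$ and $\kappa_*\ge9/8$. It remains to note that the logarithm of $-\log R(\kappa)=2\operatorname{artanh}(\kappa^{-1/2})$ is a Lipschitz function of $\log\kappa$ on $\kappa\ge17/16$. ∎

### 2.4. Contrast with related work

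The case $\eta=0$ is the classical two-block situation [2, 8, 15]. The general comparison in [7] does not identify the constant factor between the two methods. The bound in [13], for a different algorithm with $L$ levels and tolerance $\varepsilon$, is $1+[(1+\varepsilon^2)^L-1]\kappa(A)$. Separate upper bounds of this type do not relate the actual spectra of two preconditioners. We are not aware of an earlier estimate of $U^2$, or of a multilevel form of (1.2), for hierarchical factorizations.

## 3. Hierarchical multilevel algorithm on a grid

Let $d\in\{2,3\}$, $N=2^L$, and $\Omega=\{0,\dots,N\}^d$. Vectors are functions on $\Omega$ that vanish on its boundary, and
$$a(u,u)=\sum_{xx'}\alpha_{xx'}\big(u(x)-u(x')\big)^2,\qquad1\le\alpha_{xx'}\le\chi.$$
The sum is over *bonds*, that is, pairs of nearest neighbors. The weights are otherwise arbitrary. We write $\|u\|_\omega^2$ for the sum over the bonds contained in $\omega$.

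Levels are numbered from the finest, $\ell=1,\dots,L$. The cubes of side $2^\ell$ partition the grid into relatively open cells of dimensions $0,\dots,d$. The $d$-dimensional cells are the *interiors*, and the other cells form the skeleton $\Gamma_\ell$. Skeleton cells off the boundary are *interfaces*. Cells of dimension zero are *corners*.

At level $\ell$, the algorithm does the following:

1. It merges the surviving clusters within each cell.
2. It eliminates the interiors and scales the interfaces.
3. It sparsifies interfaces of positive dimension with tolerance $\varepsilon_\ell$, in any order and at most once each.

Any sparsification may be skipped. As in [6], the corners of the current level are not sparsified. Define
$$
\sigma=\sqrt\chi\sum_{\ell}\ell^{3/2}\varepsilon_\ell\quad(d=2),\qquad\qquad
\sigma=\sqrt\chi\sum_\ell\ell\,2^{\ell/2}\varepsilon_\ell\quad(d=3).
\tag{3.1}
$$

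**Theorem 3.1.** *There are absolute constants $C,\sigma_0>0$ such that every run described above with $\sigma\le\sigma_0$ satisfies*
$$\|U^2\|_2\le C\sigma.$$
*Consequently, with absolute implied constants,*
$$\lambda_n\le2+\mathcal O(\sigma),\qquad\mu_i=(1+\mathcal O(\sigma))\,\varphi(\lambda_i)\ \text{ for all }i,\qquad\kappa_2=(1+\mathcal O(\sigma))\frac{(\kappa_1+1)^2}{4\kappa_1}.$$
*If $\kappa_1\ge2$, then $R(\kappa_2)=R(\kappa_1)^{2+\mathcal O(\sigma)}$.*

For example, $\varepsilon_\ell=\varepsilon\ell^{-3}$ in 2D and $\varepsilon_\ell=\varepsilon\ell^{-3}2^{-\ell/2}$ in 3D give $\sigma\le C\sqrt\chi\,\varepsilon$ on every grid. A constant tolerance in 2D gives $\sigma\le\sqrt\chi\,\varepsilon L^{5/2}$.

The idea of the proof is as follows. An active function $v$ can couple strongly to $F_j$, relative to its local energy, only if $v$ is nearly constant there. In that case $P_jv$ is *pointwise* small compared with $v$. Near each finer interface, we subtract a small multiple of $v$ to make $P_jv$ vanish at a corner. A function that vanishes at a corner couples weakly, so two strong couplings cannot occur in succession.

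### 3.1. Locality

For an interface $q$, let $\omega(q)$ be the union of the closed cubes of its level that contain it. At level $\ell$, we have the following.

**(L1)** A function in $X_q$ is supported on $q$ and the open cubes adjacent to $q$. It is determined by its values on $q$.

Initially the spaces are spanned by coordinate vectors, and (L1) is clear. Merging preserves it, since functions from one child vanish on the other children. Eliminating an interior changes only values inside that cube. It also leaves $X_q$ unchanged unless $q$ borders the cube, because otherwise the two spaces are orthogonal. Finally, sparsification passes to a subspace. This proves (L1).

It follows that $X_q\perp X_p$ unless $q\subset\omega(p)$. Since a corner of level $k$ is a corner of every finer level, we also obtain:

**(L2)** If step $i$ has level at most $k$, then all functions in $F_i$ vanish at the corners of level $k$.

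Let $V^\ell$ be the active space just after the eliminations of level $\ell$. Let $J_\ell$ be the set of sparsification steps of that level. For $j\in J_\ell$, denote the interface by $p_j$, choose a level-$\ell$ corner $x_j$ in its closure, and put
$$\omega_j=\{x\in\Omega:|x-x_j|_\infty\le4\cdot2^\ell\}.$$
The boxes $\omega_j$ of one level have bounded overlap. By (L1), $\|P_jv\|\le\|v\|_{\omega_j}$ for every $v$. The triangle inequality gives:

**(L3)** If $i\in J_k$, $j\in J_\ell$, $k<\ell$, and $|x_i-x_j|_\infty\le2\cdot2^\ell$, then $\omega_i\subset\omega_j$.

Set
$$r_\ell=\begin{cases}\ell,&d=2,\\1,&d=3,\end{cases}\qquad t_\ell=\chi\,\ell\,2^{(d-2)\ell},\qquad\delta_\ell=\varepsilon_\ell\sqrt{r_\ell t_\ell}.$$
Then $\sigma=\sum_\ell\sqrt\ell\,\delta_\ell$ and $r_\ell t_\ell\ge\ell$.

We use two standard tools of substructuring theory [3, 12]. The first is the discrete Sobolev inequality
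$$
|v(x)-v(x')|^2\le C_S\,r_\ell\|v\|_{\omega_j}^2,\qquad x,x'\in\omega_j,\quad j\in J_\ell,
\tag{3.2}
$$
with an absolute constant $C_S$. Indeed, effective resistances in a unit-weight grid cube of side $2^\ell$ are $\mathcal O(\ell)$ in 2D and $\mathcal O(1)$ in 3D [5]. The box $\omega_j$ is a connected union of boundedly many such cubes, and our weights are at least 1.

The second tool is a cutoff function. For each level-$\ell$ interface $q$, there is $\theta$ with
$$
0\le\theta\le1,\qquad\theta=1\text{ on }q,\qquad\theta=0\text{ on }Z=(\Gamma_\ell\setminus q)\cup(\Omega\setminus\omega(q)),\qquad\|\theta\|^2\le Ct_\ell.
\tag{3.3}
$$
To construct it, use sup-norm distances and take $\theta=\operatorname{dist}(\cdot,Z)/D$, where $D=\operatorname{dist}(\cdot,Z)+\operatorname{dist}(\cdot,q)$. Across a bond at $x$, $\theta$ changes by at most $1/D(x)$. Let $\Sigma$ be the union of the cells of dimension at most $d-2$. Every point of $q$ is at least as close to $\Sigma$ as to $Z$, so $D(x)\ge\max\{1,\operatorname{dist}(x,\Sigma)/2\}$. At most $C(1+s)2^{(d-2)\ell}$ points of $\omega(q)$ are at distance $s$ from $\Sigma$. Summing over $s\le2^\ell$ gives (3.3).

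### 3.2. From the algebraic tolerance to a local energy bound

Condition (2.1) involves the components $v_q$, whose energies depend on all earlier truncations. The next lemma shows that their effect does not compound from level to level.

**Lemma 3.2.** *There is an absolute constant $K\ge1$ such that, if $K\sigma^2\le1$, then for all $\ell$, $j\in J_\ell$, and $v\in V^\ell$,*
$$
\|P_j\Pi_jv\|^2\le K\delta_\ell^2\Big(\|v\|_{\omega_j}^2+\frac{v(x_j)^2}{r_\ell}\Big).
\tag{3.4}
$$

*Proof.* We use induction on $\ell$. The constants $C$ in this proof do not depend on $K$.

The components of $\Pi_jv$ are orthogonal projections of those of $v$. By (2.1) and (L1), the left side of (3.4) is at most $\varepsilon_\ell^2\sum_{q\subset\omega(p_j)}\|v_q\|^2$. This sum has boundedly many terms. It therefore suffices to prove, for each such $q$,
$$
\|v_q\|^2\le C\big(r_\ell t_\ell\|v\|_{\omega_j}^2+t_\ell\,v(x_j)^2\big).
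\tag{3.5}
$$

Take $\theta$ from (3.3) and put $u=\theta v$. The set $\omega(q)$ lies within distance $2\cdot2^\ell$ of $x_j$. The product rule on each bond and (3.2) give
$$
\|u\|^2\le2\|v\|_{\omega_j}^2+2\|\theta\|^2\max_{\omega_j}v^2\le C\big(r_\ell t_\ell\|v\|_{\omega_j}^2+t_\ell\,v(x_j)^2\big).
\tag{3.6}
$$
For $k\le\ell$, let $u^k\in V^k$ be $\Pi_iu$, where $i$ is the last elimination of level $k$.

*Step 1: $u^\ell=v_q$.* By (L1), it is enough to show that the successive projections leading to $u^\ell$ do not change values on $\Gamma_\ell$. Suppose $w=\Pi_{i-1}u$ agrees with $u$ there.

If step $i$ is an elimination, or sparsifies an interface disjoint from $\Gamma_\ell$, then functions in $F_i$ vanish on $\Gamma_\ell$. Otherwise $p=p_i$ lies in one level-$\ell$ interface, so $\theta$ has a constant value $\theta_p$ on $p$. By (L1), $w_p=\theta_pv_p$ in the splitting of $V_{i-1}$. Since $v\in V_i$, we have $v_p\perp F_i$. Hence $w\in V_i$, and the step leaves $w$ unchanged.

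*Step 2: growth of the energy.* Eliminations do not increase the energy. For $i\in J_k$ with $k<\ell$, the functions $\Pi_iu$ and $\Pi_{i-1}u$ differ by an element of $F_i$. Therefore
$$
\|\Pi_iu\|^2=\|(I-P_i)\Pi_{i-1}u\|^2+\|P_i\Pi_iu\|^2\le\|\Pi_{i-1}u\|^2+\|P_i\Pi_iu\|^2.
\tag{3.7}
$$
Put $g_i=u^k-\theta(x_i)v\in V^k$. By (L2), $u^k(x_i)=u(x_i)$, so $g_i(x_i)=0$. Since $v\in V_i$, we have $\Pi_iu=\theta(x_i)v+\Pi_ig_i$. The induction hypothesis and $K\delta_k^2\le1$ now give
$$
\|P_i\Pi_iu\|^2\le2\theta(x_i)^2\|v\|_{\omega_i}^2+2K\delta_k^2\|g_i\|_{\omega_i}^2
\le6\theta(x_i)^2\|v\|_{\omega_i}^2+4K\delta_k^2\|u^k\|_{\omega_i}^2.
$$
If $\theta(x_i)\ne0$, then $\omega_i\subset\omega_j$ by (L3). Summing (3.7) over $J_k$ and using bounded overlap, we obtain
$$\|u^{k+1}\|^2\le(1+CK\delta_k^2)\|u^k\|^2+C\|v\|_{\omega_j}^2.$$
We have $\|u^1\|\le\|u\|$ and $\sum_kK\delta_k^2\le K\sigma^2\le1$. It follows that
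$$\|v_q\|^2=\|u^\ell\|^2\le C\big(\|u\|^2+\ell\|v\|_{\omega_j}^2\big).$$
Together with (3.6), this proves (3.5) with a constant independent of $K$ and $\ell$. For $\ell=1$, no induction hypothesis was used. A sufficiently large absolute $K$ closes the induction. ∎

### 3.3. Proof of Theorem 3.1

Assume $K\sigma^2\le1$, and write $\beta=\lambda_n\ge1$. For any tuple $y$ and any level $\ell$,
$$
\sum_{j\in J_\ell}\Big\|\sum_{i>j}y_i\Big\|_{\omega_j}^2\le C\beta|y|^2.
\tag{3.8}
$$
To see this, split the inner sum. The steps after $J_\ell$ contribute a single function, independent of $j$, whose energy is at most $\beta|y|^2$. Bounded overlap handles this part. Among the $y_i$ with $i\in J_\ell$, boundedly many meet each $\omega_j$, and each meets boundedly many $\omega_j$. They contribute at most $C|y|^2$.

Now fix $y$ with $|y|=1$. Put $v_j=\sum_{i>j}y_i\in V_j$ and $z=Uy$, so that $z_j=P_jv_j$. In elimination steps, $z_j=0$. For $j\in J_\ell$, put $e_j=\|v_j\|_{\omega_j}$. By (3.8),
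$$
\sum_{j\in J_\ell}e_j^2\le C\beta.
\tag{3.9}
$$
Call $j\in J_\ell$ *flat* if $v_j(x_j)^2>4C_Sr_\ell e_j^2$. Write $z=z'+z''$, where $z''$ holds the components with flat indices.

*Indices that are not flat.* Here Lemma 3.2 gives $\|z_j\|\le C\delta_\ell e_j$. By (3.9),
$$
|Uz'|\le\|U\|_2|z'|\le C\sigma\sqrt\beta\,\|U\|_2.
\tag{3.10}
$$

*Flat indices.* By (3.2), $|v_j(x)|\ge|v_j(x_j)|/2>0$ on $\omega_j$. Lemma 3.2 gives $\|z_j\|^2\le C\delta_\ell^2v_j(x_j)^2/r_\ell$. Since $z_j(x_j)=0$ by (L2), another application of (3.2) yields
$$
|z_j(x)|\le C\delta_\ell|v_j(x)|\qquad\text{for all }x\in\omega_j.
\tag{3.11}
$$

The components of $Uz''$ vanish in elimination steps. For $i\in J_k$, we have $(Uz'')_i=P_iw_i$, where $w_i=\sum_{j>i}z''_j\in V_i$.

Write $i\prec j$ if $j$ is flat and $z_j(x_i)\ne0$. In that case the level of $j$ exceeds $k$ by (L2), and $\omega_i\subset\omega_j$ by (L1) and (L3). Define
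$$h_i=\sum_\ell h_i^\ell,\qquad h_i^\ell=\sum_{j\in J_\ell:\ i\prec j}\frac{z_j(x_i)}{v_j(x_i)}\,v_j.$$
Then $h_i\in V_i$ and $h_i(x_i)=w_i(x_i)$. Applying Lemma 3.2 to $w_i-h_i$, we find
$$
\|P_iw_i\|\le\|h_i\|_{\omega_i}+\sqrt K\delta_k\|w_i-h_i\|_{\omega_i}\le2\|h_i\|_{\omega_i}+\sqrt K\delta_k\|w_i\|_{\omega_i}.
\tag{3.12}
$$

Each $h_i^\ell$ has boundedly many terms, whose coefficients are at most $C\delta_\ell$ in absolute value by (3.11). For fixed $j\in J_\ell$, the boxes $\omega_i$ with $i\prec j$ lie in $\omega_j$ and belong to fewer than $\ell$ levels. Hence
$$\sum_i\|h_i^\ell\|_{\omega_i}^2\le C\delta_\ell^2\sum_{j\in J_\ell}\sum_{i\prec j}\|v_j\|_{\omega_i}^2\le C\ell\delta_\ell^2\sum_{j\in J_\ell}e_j^2\le C\beta\,\ell\delta_\ell^2.$$
The triangle inequality over $\ell$ gives $(\sum_i\|h_i\|_{\omega_i}^2)^{1/2}\le C\sigma\sqrt\beta$.

For the last term of (3.12), apply (3.8) to $z''$:
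$$\sum_k\delta_k^2\sum_{i\in J_k}\|w_i\|_{\omega_i}^2\le C\sigma^2\beta|z''|^2\le C\sigma^2\beta\|U\|_2^2.$$

*Conclusion.* Combining these bounds with (3.10), and maximizing over $y$, we get
$$\eta=\|U^2\|_2\le C\sigma\sqrt\beta\,(1+\|U\|_2).$$
Theorem 2.2(a) needs no smallness assumption, and gives $\beta\le2+4\eta$ and $\|U\|_2^2\le1+10\eta$. Thus $\eta\le C\sigma(1+\eta)$. For sufficiently small $\sigma_0$, this implies $\eta\le2C\sigma$. The remaining claims follow from Theorem 2.2 and Corollary 2.3. ∎

## 4. Examples

The first two examples use unit weights. Their truncations satisfy (2.1), but are not claimed to be those selected by an SVD.

For a level-$\ell$ interface $p$ of dimension $d-1$, let $Y_p$ be the space of functions that vanish on $\Gamma_\ell\setminus p$ and are discrete harmonic off $\Gamma_\ell$. If nothing has been sparsified yet, then $X_p=Y_p$ after the eliminations of level $\ell$.

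**Lemma 4.1.** *For $\ell\ge2$, there is a unit vector $f_0\in Y_p$ such that $|a(f_0,v)|\le C2^{-d\ell/2}\|v\|$ for all $v$ vanishing on $p$.*

*Proof.* Let $\mathcal Z$ be the space of functions supported in the interior of $\omega(p)$, and let $P_{\mathcal Z}$ be the orthogonal projection onto it. Take adjacent points $x,x'\in p$ at the center of $p$. Let $f\in\mathcal Z$ represent the functional $w\mapsto w(x)-w(x')$ on $\mathcal Z$. Then $f\in Y_p$, and testing with the coordinate vector at $x$ gives $\|f\|\ge(2d)^{-1/2}$.

Suppose $v$ vanishes on $p$, and put $h=v-P_{\mathcal Z}v$. Then $a(f,v)=h(x')-h(x)$ and $\|h\|\le\|v\|$. The function $g=h(\cdot+x'-x)-h$ is harmonic on a ball around $x$ of radius comparable to $2^\ell$. The discrete mean value inequality gives $g(x)^2\le C2^{-d\ell}\|h\|^2$. (This inequality follows from Jensen's inequality and averaging over radii, since the harmonic measure of a boundary point, seen from the center of a ball of radius $\rho$, is $\mathcal O(\rho^{1-d})$ [9, §1.7].) Take $f_0=f/\|f\|$. ∎

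Suppose a unit vector $f$ is discarded from $p$, or from a later interface containing $p$. The components of the neighboring interfaces vanish on $p$, and there are boundedly many of them. Lemma 4.1 therefore gives
$$
\|E\|_2\le C\big(2^{-d\ell/2}+\|f-f_0\|\big).
\tag{4.1}
$$

### 4.1. The theorem covers inaccurate preconditioners

**Proposition 4.2.** *Let $d\in\{2,3\}$ and let all weights be 1. For every $\sigma_*>0$, there is $c_*>0$ such that every sufficiently large grid has a run with $\sigma\le\sigma_*$ and $\kappa_1\ge c_*N^2$. The lower bound depends only on the first sparsified level, and holds whatever is done at later levels.*

*Proof.* Fix a large $\ell$, skip all earlier sparsifications, and put $\tau=2^{-d\ell/2}$. For each level-$\ell$ interface $p$ of dimension $d-1$, let $\mathbf 1_p\in Y_p$ equal 1 on $p$. Then $\|\mathbf 1_p\|\ge1$. Choose the sign of $f_0$ so that $a(f_0,\mathbf 1_p)\ge0$, and discard the unit vector $f$ in the direction of $f_0+\tau\mathbf 1_p/\|\mathbf 1_p\|$.

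We have $a(f,\mathbf 1_p)\ge\tau/2$, and (4.1) allows $\varepsilon_\ell=C\tau$. This level contributes at most $C\ell^{3/2}2^{-\ell}$ to $\sigma$, which is below $\sigma_*/2$ for large $\ell$. Later levels may use the rest of the budget in any way.

Take $u$ equal to 1 on $[N/4,3N/4]^d$ with $\|u\|^2\le CN^{d-2}$. At least $c\tau^2N^d$ of the sparsified interfaces lie in that cube. On each of them, the projection of $u$ onto $V^\ell$ has component $\mathbf 1_p$, so the discarded component has norm at least $\tau/2$. Proposition 2.1 gives $u^\top M_1u\ge c\tau^4N^d$. Hence $\kappa_1\ge1/\lambda_1\ge c\tau^4N^2$. ∎

Here $\kappa(A)$ is itself of order $N^2$. Thus, for $\sigma_*\le\sigma_0$, Theorem 3.1 gives $\kappa_1/\kappa_2=4+\mathcal O(\sigma_*)$ on large grids, while both condition numbers grow at the rate of $\kappa(A)$.

### 4.2. A fixed tolerance does not suffice on all grids

**Proposition 4.3.** *Let $d=2$ and let all weights be 1. For every $\varepsilon>0$ and every integer $k\ge1$, there are a grid and a run with all tolerances at most $\varepsilon$ and $\lambda_n\ge k$.*

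*Proof.* We work with finitely supported functions on $\mathbb Z^2$, and place the construction in a large square at the end. Fix a small $\tau>0$. Take $f_0$ from Lemma 4.1 on a horizontal edge $p_0$ that is long enough for the factor in the lemma to be at most $\tau$.

We construct edges $p_0\subset p_1\subset\dots\subset p_k$ of increasing levels. One unit vector $f_j$ is discarded from each $p_j$, $j\ge1$, and nothing else is sparsified. Let $H_jw\in Y_{p_j}$ agree with $w$ on $p_j$, and put
$$W_j=\{w:\ a(f_i,H_iw)=0\text{ for }1\le i\le j\}.$$
Membership in $W_j$ depends only on the values on $p_j$.

By induction, $W_j$ consists of the functions whose components along $f_1,\dots,f_j$ vanish, and $X_{p_{j+1}}=Y_{p_{j+1}}\cap W_j$. Indeed, every function vanishing on the skeleton of the level of $p_{j+1}$ lies in $W_j$, and so is a sum of eliminated functions. The active space at that level therefore consists of the functions in $W_j$ that are harmonic off the skeleton. For $w\in W_j$, the coefficient of $f_{j+1}$ is then $a(f_{j+1},H_{j+1}w)$.

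We also construct $w_j\in W_j$ such that $w_j$ and $f_j$ are within $C_j\tau$ of $f_0$, where $C_j$ depends only on $j$. Start with $w_0=f_0$. Given $w_j$, translate the construction by a multiple of the length of $p_j$, so that $p_j$ is next to the midpoint of a much longer edge $p_{j+1}$. Take this edge long enough that:

* $w_j$ is supported in the interior of $\omega(p_{j+1})$;
* there is $\xi$ with $\|\xi\|\le\tau^2$ that vanishes on $p_j$ and equals 1 at the last grid point of $p_{j+1}$.

The second condition can be met because a logarithmic cutoff of radius $\rho$ in $\mathbb Z^2$ has energy $\mathcal O(1/\log\rho)$.

Put $g=H_{j+1}w_j$ and $e=H_{j+1}\xi$. Both belong to $X_{p_{j+1}}$. We have $g=(I-P)w_j$, where $P$ projects orthogonally onto the functions supported in the two adjacent open squares. Since $\|Pf_0\|\le\tau$, it follows that $\|g-f_0\|\le(C_j+1)\tau$. Also $\|e\|\ge1$, because $e$ vanishes at the corner next to the last point of $p_{j+1}$.

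Change the sign of $\xi$ if necessary so that $a(g,e)\ge0$. Let $f_{j+1}$ be the unit vector in the direction of $g+\tau e/\|e\|$. For small $\tau$, we have $a(f_{j+1},e)\ge\tau/2$. Therefore
$$w_{j+1}=f_{j+1}-\xi/a(f_{j+1},e)$$
lies in $W_{j+1}$ and is within $2\tau$ of $f_{j+1}$. This completes the construction. By (4.1), all tolerances are at most $\varepsilon$ when $\tau$ is small.

Finally, let $u=f_1+\dots+f_k+w_k$. The function $w_k$ lies in the sum of the eliminated spaces, which are mutually orthogonal. Hence $u^\top M_1u=k+\|w_k\|^2$. As $\tau\to0$, this tends to $k+1$, while $\|u\|^2\to(k+1)^2$. So $\lambda_n\ge k$ for small $\tau$. ∎

By Theorem 2.2(a), $\|U^2\|_2$ is unbounded in these runs as well. A version of Theorem 3.1 that is uniform in the grid and covers arbitrary truncations must therefore restrict the tolerances by more than their maximum.

### 4.3. Second order can be worse for general SPD matrices

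**Proposition 4.4.** *For every $\varepsilon>0$ and $k\ge3$, there are an SPD matrix of order $4k$ and a run in the sense of Section 2.1, with tolerance $\varepsilon$, such that*
$$\kappa_1\le3,\qquad\kappa_2\ge1+\frac{(\log k-1)^2}{6\pi^2}.$$

*Proof.* Let $G$ be any SPD matrix of order $r=2k$ with unit diagonal. For small $\tau>0$, take
$$A=\begin{pmatrix}I&I\\I&I+\tau^2G\end{pmatrix},$$
with one variable per cluster. Denote the coordinate vectors by $e_j$. The vectors $f_j=(e_{r+j}-e_j)/\tau$ have Gram matrix $G$ and are orthogonal to $e_1,\dots,e_r$.

For $j=1,\dots,r$, eliminate $e_j$, which turns $e_{r+j}$ into $\tau f_j$, and then discard $f_j$. Its only remaining scaled couplings are $\tau G_{ji}/\sqrt{1+\tau^2}$ for $i>j$. Thus $\|E\|_2\le\tau\sqrt r\le\varepsilon$. Up to a permutation, $B=I\oplus G$, and the nonzero part of $U$ is the strict upper triangle of $G$.

We now use the logarithmic growth of triangular truncation, as in [10]. Let $H$ be the $k\times k$ matrix with zero diagonal and $H_{ij}=1/(j-i)$ otherwise. Hilbert's inequality states that $\|H\|_2\le\pi$. Hence
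$$G=I+\frac1{2\pi}H\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
is symmetric with spectrum in $[1/2,3/2]$, and $\kappa_1\le3$. Testing the upper triangle of $H$ on the constant vector gives
$$2\pi\|U\|_2\ge\frac1k\sum_{s=1}^{k-1}\frac{k-s}{s}\ge\log k-1.$$
Finally, $\kappa_2=1+\max_{y\ne0}|Uy|^2/(y^\top By)\ge1+\tfrac23\|U\|_2^2$. ∎

## 5. Conclusions

The two-level relation between the first- and second-order schemes persists whenever $U^2$ is small. For scalar diffusion on dyadic grids with unsparsified corners, a small weighted sum of tolerances guarantees this on any number of levels, even if the preconditioners themselves are inaccurate. The property uses the structure of the differential operator, and it fails for general SPD matrices.

Our results concern eigenvalues and the standard CG bound, rather than the residuals for a particular right-hand side. We have not computed $\sigma_0$, so the theorem does not certify the specific tolerances and contrasts tested in [8]. We do not claim that the weights in (3.1) are optimal. The superfine scheme of [8] and elliptic systems such as elasticity are not covered.

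## Appendix A. Proof of Theorem 2.2

We may let $\eta$ be any positive upper bound on $\|U^2\|_2$; the case $\eta=0$ follows by a limit. Put $S=U+U^\top$. Fix $i$, and write
$$s_-=(1-\lambda_i)_+,\qquad s_+=(\lambda_{n+1-i}-1)_+.$$
For real $\gamma$, the matrix $T=I+\gamma U$ is invertible, since $U$ is nilpotent. Expanding the product gives, for any real $s$,
$$
T^\top(sI+S)T=sI+(1+\gamma s)S+\gamma(2+\gamma s)U^\top U+\gamma\Delta,
\tag{A.1}
$$
where $\Delta=T^\top U^2+(U^2)^\top T$. By the Cauchy–Schwarz inequality,
$$
\pm\Delta\preceq\eta\,(T^\top T+I).
\tag{A.2}
$$

*Part (a).* Choose $s>0$ with $s-2\eta/s=s_+$, and take $\gamma=-2/s$. From (A.1) and (A.2),
$$T^\top\big((s+2\eta/s)I+S\big)T\succeq s_+I-S.$$
The right side has at most $i-1$ negative eigenvalues. By Sylvester's law of inertia, so does $(s+2\eta/s)I+S$. Thus
$$s_-^2\le(s+2\eta/s)^2=s_+^2+8\eta.$$
This argument did not use the positivity of $B$. Applying it to $-U$ gives $s_+^2\le s_-^2+8\eta$.

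Since $\lambda_1>0$, the case $i=1$ yields $\|S\|_2^2\le1+8\eta$, and so $\lambda_n\le2+4\eta$. The identity $U^\top U+UU^\top=S^2-U^2-(U^2)^\top$ then gives $\|U\|_2^2\le1+10\eta$.

*Part (b).* We have $y^\top(I+U)y=(|y|^2+y^\top By)/2\ge|y|^2/2$. Hence $|(I+U)y|\ge|y|/2$, that is, $I\preceq4M$.

For $0<s<1$, take $\gamma=-(1-s)/s$. Using $U^\top U=M-B$, identity (A.1) becomes
$$s\,T^\top(sI+S)T=B-(1-s^2)M-(1-s)\Delta.$$
Put $\rho=\rho(s)=(1-s)\eta$, and note that $\rho\le\eta(1-s^2)$. By (A.2),
$$
s\,T^\top\big((s-\rho/s)I+S\big)T\preceq B-(1-s^2-4\rho)M,
\tag{A.3}
$$
$$
s\,T^\top\big((s+\rho/s)I+S\big)T\succeq B-(1-s^2+4\rho)M.
\tag{A.4}
$$
Write $\varphi=\varphi(\lambda_i)=1-s_-^2$.

For the lower bound, choose $s\in(0,1)$ with $s-\rho/s=s_-$. Such an $s$ exists by continuity, since $s_-<1$. The matrix $s_-I+S$ has at most $i-1$ negative eigenvalues. By (A.3),
$$\mu_i\ge1-s^2-4\rho\ge(1-4\eta)(1-s^2).$$
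Also $s^2-s_-^2\le2\rho$, so $\varphi\le(1+2\eta)(1-s^2)$. Therefore $\mu_i\ge(1-6\eta)\varphi$.

For the upper bound, suppose first that $s_-^2\le4\eta$. Then $\mu_i\le1\le\varphi/(1-4\eta)\le(1+8\eta)\varphi$.

Otherwise, by continuity, there is $s\in(s_-/2,s_-)$ with $s+\rho/s=s_-$. Now $s_-I+S$ has at least $i$ nonpositive eigenvalues, so (A.4) gives $\mu_i\le1-s^2+4\rho$. Since $s_-^2-s^2\le3\rho$, we obtain $\mu_i\le\varphi+7\rho$ and $\rho\le\eta(\varphi+3\rho)$. For $\eta\le1/24$, it follows that
$$\mu_i\le\Big(1+\frac{7\eta}{1-3\eta}\Big)\varphi\le(1+8\eta)\varphi.\qquad∎$$
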